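# Note on the curvature of the Chow–Robbins stopping boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal stopping boundary $b$ of the problem
$$V(t,x)=\sup_\tau \mathbb E\Big[\frac{x+X_\tau}{t+\tau}\Big],$$
where $X$ is a random walk with centred steps of variance one. It is classical that $b(t)\sim\alpha\sqrt t$. We show that this relation can always be differentiated once. It can be differentiated twice, in the sense of total variation, if and only if the step distribution is spread out. For all other step distributions, including coin tossing, $b''$ is negative almost everywhere and, outside a null set, asymptotic to $(1+\rho)(\alpha\sqrt t)''$, with an explicit universal constant $\rho=0.0321\ldots$. A positive singular measure compensates for the excess, so the continuation set is not convex. If the steps have a bounded density, $b$ is strictly concave for large $t$.

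## 1 Motivation

Let $\xi_1,\xi_2,\dots$ be iid with mean $0$ and variance $1$, let $X_n=\xi_1+\dots+\xi_n$, and put
$$V(t,x)=\sup_\tau \mathbb E\Big[\frac{x+X_\tau}{t+\tau}\Big],\qquad t>0,\ x\in\mathbb R .$$
This is the $S_n/n$ problem of [CR65, Dvo67]. Its continuation set is $C=\{(t,x):x<b(t)\}$ for a function $b$. For Brownian motion the boundary is $\alpha\sqrt t$, where $\alpha=0.83992\ldots$ solves
$$\alpha=(1-\alpha^2)\int_0^\infty e^{\alpha\lambda-\lambda^2/2}\,d\lambda ,$$
and $b(n)\sim\alpha\sqrt n$ for every step distribution, see [She69, Wal69]. Corrections are studied in [LYA07, CF22, Elt25]. For coin tossing, [Vec26] gives an expansion of $b(n)$ with remainder $O(n^{-1/2})$.

Christensen and Fischer [CF20] proved that, for coin tossing and related problems, $V$ fails to be differentiable on a dense subset of $C$. They also observed numerically that $b$ looks concave but shows small convex corners under magnification. We ask how much of the curvature of $b$ has the wrong sign, and which property of the walk decides this. The expansions above cannot tell, because the curvature is of order $t^{-3/2}$.

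The answer has only two cases. Call the walk *spread out* if the law of some $X_n$ has a nonzero absolutely continuous part, and put
$$\rho=1+\frac{12}{4+\alpha^2}-\frac{6}{1+\alpha^2}=0.03213\ldots$$
On $(t,\infty)$ the slope of $b$ falls from $b'(t)$ to $0$, though not necessarily monotonically. Theorem 1 shows that its total *upward* variation, divided by $b'(t)$, tends to $0$ if the walk is spread out and to $\rho$ otherwise. No moment beyond the second is needed. In particular, $C$ is not convex in the examples computed in [CF20].

Theorem 2 shows that a bounded density makes $b$ strictly concave for large $t$. Examples follow in Section 3. The conjecture of [CF20] that the corners are dense is a separate question, and it is neither used nor proved here.

## 2 Results

Throughout, $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=1$. The letter $K$ denotes constants that may depend on the step distribution, and $f\asymp g$ means $g/K\le f\le Kg$. Besides $b(n)\sim\alpha\sqrt n$ and the Bellman equation [PS06, Ch. I], we use the following classical facts.

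* **(F1)** $P(X_n\in I)\le K(1+|I|)/\sqrt n$ for every interval $I$ [Pet75, Ch. III].
* **(F2)** For $T_c=\inf\{n\ge1:X_n>cn\}$ and $0<x<1$,
$$\sum_{n\ge0}x^nP(T_c>n)=\exp\sum_{n\ge1}\frac{x^n}{n}P(X_n\le cn).$$
Moreover $P(T_0>n)\asymp n^{-1/2}$ [Fel71, XII.7, XVIII.5].
* **(F3)** If the walk is spread out, $X_n/\sqrt n$ tends to $N(0,1)$ in total variation [Pro52]. If $\xi_1$ has a bounded density, $X_n$ has a density bounded by $K/\sqrt n$ [Pet75, Ch. VII].

We allow $\tau=\infty$, with $1/(t+\tau)=X_\tau/(t+\tau)=0$. This does not change $V$, since $X_n/n\to0$ and $\mathbb E\sup_n|X_n|/n<\infty$. For a stopping time $\tau\ge1$ define
$$\kappa_\tau(t)=\frac1t-\mathbb E\frac1{t+\tau},\qquad \varphi_\tau(t)=\frac1{\kappa_\tau(t)}\mathbb E\frac{X_\tau}{t+\tau}.$$
Then
$$\mathbb E\frac{x+X_\tau}{t+\tau}-\frac xt=\kappa_\tau(t)\big(\varphi_\tau(t)-x\big),\tag{1}$$
so the advantage of continuing is
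$$\Delta(t,x):=\mathbb EV(t+1,x+\xi_1)-\frac xt=\sup_{\tau\ge1}\kappa_\tau(t)\big(\varphi_\tau(t)-x\big).\tag{2}$$
Since $\frac1{t(t+1)}\le\kappa_\tau(t)\le\frac1t$, the function $\Delta(t,x)$ has the sign of $b(t)-x$, and
$$b(t)=\sup_{\tau\ge1}\varphi_\tau(t),\qquad |\Delta(t,x)|\le|b(t)-x|/t.\tag{3}$$
This ratio representation is of the kind used for the Gittins index [Git79]. Stopping at time $1$ if $\xi_1>0$, and at time $2$ otherwise, shows that $b>0$.

We have $0\le V(s,y)\le|y|/s+\mathbb E\sup_k|X_k|/(s+k)$. Hence the supermartingale $V(t+n,x+X_n)$ has an integrable majorant and tends to $0$. Its Doob decomposition gives, for every $\tau\ge1$,
$$\Delta(t,x)-\kappa_\tau(t)\big(\varphi_\tau(t)-x\big)=\sum_{n\ge1}\Big(\mathbb E[\Delta^-(t+n,x+X_n);\tau>n]+\mathbb E[\Delta^+(t+n,x+X_n);\tau=n]\Big).\tag{4}$$
In particular, the supremum in (2) is attained by
$$\sigma_{t,x}=\inf\{n\ge1:x+X_n>b(t+n)\}.$$

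We mostly start on the boundary, and write
$$\tau_t=\sigma_{t,b(t)},\qquad Y_n=b(t)+X_n,\qquad \theta=\frac t{t+\tau_t},\qquad Z=\frac{Y_{\tau_t}}{t+\tau_t},$$
$$m(t)=\frac{b(t)}t=\mathbb EZ,\qquad d_n(t)=b(t+n)-b(t).$$
The smooth function $\varphi_{\tau_t}$ touches $b$ from below at $t$. Differentiating with the stopping time held fixed, we put
$$\kappa(t)=\kappa_{\tau_t}(t),\qquad\beta(t)=\varphi_{\tau_t}'(t),\qquad\gamma(t)=-\varphi''_{\tau_t}(t).$$
Freezing an optimal stopping time in this way is a familiar device, see e.g. [CF20, DS19]. We prepare the main result with four lemmas.

**Lemma 1.**

(a) *On each compact subinterval of $(0,\infty)$, $b(t)+Kt^2$ is convex for some $K$. The one-sided derivatives satisfy $b'_-\le\beta\le b'_+$.*

(b) *We have*
$$\beta(t)=\frac{\mathbb E[Z(1-\theta)]}{\mathbb E[1-\theta]},\qquad \gamma(t)=\frac2t\,\frac{\mathbb E[(Z-\beta(t))\,\theta(1-\theta)]}{\mathbb E[1-\theta]}.$$

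(c) *$b$ is increasing, $b(t)\sim\alpha\sqrt t$, and each $\sigma_{t,x}$ is a.s. finite. Moreover $m$ is nonincreasing and $m(t)/(t+1)\le\beta(t)\le m(t)$.*

(d) *$\gamma(t)>0$ for every $t>0$.*

(e) *If $\xi_1$ has no atoms, then $b\in C^1$, and $|\Delta(s,y)|\le(\kappa(t)+o(1))|b(s)-y|$ as $(s,y)\to(t,b(t))$.*

*Proof.* (a) On compact intervals, each derivative of $\varphi_\tau$ is bounded uniformly in $\tau$. The claim follows from (3).

(b) Differentiate (1) once and twice in $t$, and then insert $\tau=\tau_t$ and $x=b(t)=t\,\mathbb EZ$. This gives
$$\kappa\beta=t^{-1}\mathbb E[Z(1-\theta)],\qquad \kappa\gamma=2t^{-2}\mathbb E[(Z-\beta)(1-\theta^2)].$$
Now use $\kappa=t^{-1}\mathbb E[1-\theta]$ and $\mathbb E[(Z-\beta)(1-\theta)]=0$.

(c) Since $Z\ge0$ and $1/(t+1)\le1-\theta\le1$, part (b) gives $\beta\ge m/(t+1)$. So $b$ is increasing, and $b(t)\sim\alpha\sqrt t$ extends from integer to real $t$. The law of the iterated logarithm gives $\sigma_{t,x}<\infty$.

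On $\{\tau_t>n\}$, the conditional mean of $Z$ given the first $n$ steps is $V(t+n,Y_n)\le m(t+n)$. Hence, for every real $c$,
$$\mathbb E[Z-c;\tau_t>n]\le(m(t+n)-c)\,P(\tau_t>n).\tag{5}$$
Given $t$, let $s$ maximise $m$ on $[t,\infty)$, and put $c=m(s)$. Let $Z$ be the payoff of $\tau=\tau_s$ from $(s,b(s))$, so that $\mathbb EZ=c$. The weights $w_n=(s+n)/(t+n)$ are nonincreasing. Summation by parts and (5), applied at $s$, give
$$\mathbb E\frac{ct+X_\tau}{t+\tau}-c=\mathbb E[(Z-c)w_\tau]=\sum_{n\ge1}(w_{n+1}-w_n)\,\mathbb E[Z-c;\tau>n]\ge0 .$$
By (1) and (3), $m(t)\ge c$. Thus $m$ is nonincreasing, and $\beta\le b'_+\le m$.

(d) Put $\theta_n=t/(t+n)$ and $a_n=\mathbb E[(Z-\beta)(1-\theta);\tau_t>n]$. Then $a_0=0$, and the numerator in the formula for $\gamma$ equals $\sum_{n\ge1}(\theta_{n+1}-\theta_n)a_n$.

If $m(t+n)\ge\beta$, then $Z\ge\beta$ on $\{\tau_t\le n\}$, so $a_n\le0$. Suppose instead that $m(t+n)<\beta$, which holds for all large $n$. The variable $(1-\theta)\mathbb I\{\tau_t>n\}$ is a combination of the indicators $\mathbb I\{\tau_t>k\}$, $k\ge n$, with positive coefficients. These events have positive probability, so (5) gives $a_n<0$. Hence $\gamma>0$.

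(e) Almost surely $X_n\ne d_n(t)$ for all $n\ge1$. Therefore $\sigma_{s,y}\to\tau_t$ a.s. as $(s,y)\to(t,b(t))$. So $\kappa$ and $\beta$ are continuous, and $b\in C^1$. Finally,
$$\kappa(s)(b(s)-y)\le\Delta(s,y)\le\kappa_{\sigma_{s,y}}(s)(b(s)-y).\qquad\square$$

By (a), the distributional second derivative of $b$ is a signed Radon measure $\mu$ with nonnegative singular part. We write $b''$ for the density of its absolutely continuous part. For almost every $t$,
$$b(t+h)=b(t)+\beta(t)h+\tfrac12b''(t)h^2+o(h^2).$$
Define
$$\nu=\mu+\gamma(t)\,dt,\qquad\eta=b''+\gamma .$$
The next lemma shows that $\eta$ is the curvature created by changes of the optimal rule.

**Lemma 2.** *The measure $\nu$ is nonnegative. For almost every $t$,*
$$\kappa(t)\eta(t)=\lim_{h\to0}\frac2{h^2}\sum_{n\ge1}R_n(t,h),\tag{6}$$
*where*
$$R_n(t,h)=\mathbb E\big[\,|\Delta(t+h+n,\,b(t+h)+X_n)|\,;\ \tau_t\ge n,\ X_n\in I_n\big]$$
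*and $I_n=I_n(t,h)$ is the left-open, right-closed interval with endpoints $d_n(t)$ and $d_n(t+h)$. Moreover*
$$R_n(t,h)\le n^{-1}|I_n|\,P(X_n\in I_n).\tag{7}$$

*Proof.* Apply (4) at the point $(t+h,b(t+h))$ with $\tau=\tau_t$. In the $n$th summand, the first integrand vanishes unless $d_n(t+h)<X_n\le d_n(t)$. The second vanishes unless $d_n(t)<X_n<d_n(t+h)$. Hence
$$\kappa_{\tau_t}(t+h)\big(b(t+h)-\varphi_{\tau_t}(t+h)\big)=\sum_{n\ge1}R_n(t,h).\tag{8}$$
Expanding the left side gives (6). In particular $\eta\ge0$, so $\nu\ge0$. The bound (7) follows from (3). $\square$

For the asymptotics we use the self-similar solutions of the heat equation that are standard for square-root boundaries, see [She69, DSTW25]. For integers $q\ge1$ let
$$H_q(z)=\int_0^\infty\lambda^{q-1}e^{\lambda z-\lambda^2/2}\,d\lambda,\qquad r_q=\frac{H_{q+1}(\alpha)}{H_q(\alpha)} .$$
Then $H_q'=H_{q+1}$, $H_2=1+zH_1$ and $H_{q+2}=zH_{q+1}+qH_q$. With the definition of $\alpha$, these give
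$$r_1=\frac1\alpha,\quad r_2=2\alpha,\quad r_3=\alpha+\frac1\alpha,\quad r_4=\alpha+\frac{3\alpha}{1+\alpha^2},\quad r_5=r_3+\frac{3\alpha}{4+\alpha^2}.$$
Consequently
$$r_5-r_3-\tfrac12(r_4-r_2)=\frac{(1+\rho)\alpha}4,\qquad 2r_4-r_3-r_5=\frac\rho\alpha.\tag{9}$$

Fix a smooth $\chi$ that equals $1$ on $(-\infty,\alpha+1]$ and $0$ on $[\alpha+2,\infty)$, and put
$$u_q(s,y)=s^{-q/2}\,\frac{(\chi H_q)(y/\sqrt s)}{H_q(\alpha)}.$$
For $y<(\alpha+1)\sqrt s$ we have $\partial_su_q+\frac12\partial_y^2u_q=0$ and $\partial_yu_q=r_qu_{q+1}$. Since $H_q(z)\le\Gamma(q)|z|^{-q}$ for $z<0$, we also have $|\partial_s^i\partial_y^ju_q|\le Ks^{-q/2-i-j/2}$ everywhere, for fixed $i,j,q$.

**Lemma 3.** *Let $1\le q\le5$ and $t\to\infty$.*

(a) *$P(\tau_t>n)\le K\min(n+1,t)^{-1/2}$ for all $n\ge0$.*

(b) *There is $L(t)\asymp t^{-1/2}$, not depending on $q$, with $\mathbb E[1-\theta^{q/2}]=(r_q+o(1))L(t)$. In particular $\kappa(t)\sim r_2L(t)/t\asymp t^{-3/2}$.*

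(c) *$\beta(t)\sim\frac\alpha2t^{-1/2}$ and $\gamma(t)\sim\frac{(1+\rho)\alpha}4t^{-3/2}$.*

(d) *For fixed $\varepsilon\in(0,1)$ and $N=\lfloor\varepsilon t\rfloor$,*
$$\mathbb E[u_q(1+\varepsilon,Y_N/\sqrt t);\tau_t>N]=\mathbb E[\theta^{q/2};\tau_t>N]+o(t^{-1/2}).$$

*Proof.* Write $\tau=\tau_t$ and $c=m(t)\le K/\sqrt t$. Since $0\le d_n(t)\le cn$, we have $T_0\le\tau\le T_c$. For $2\le n\le t$ and $x=1-1/n$, (F1) gives
$$\sum_{k\ge1}\frac{x^k}kP(0<X_k\le ck)\le K(1+c\sqrt n)\le K .$$
By (F2), $\sum_kx^kP(T_c>k)\le K\sum_kx^kP(T_0>k)\le K\sqrt n$. Hence $P(T_c>n)\le K/\sqrt n$, which proves (a). Together with $\tau\ge T_0$, it also gives $\mathbb E[1-\theta]\asymp t^{-1/2}$.

Next put $z(s)=b(s)/\sqrt s$ and $W=Y_\tau/\sqrt{t+\tau}-z(t)$. We claim that
$$\mathbb E[\theta^{1/2}W^2]=o(t^{-1/2}).\tag{10}$$
The overshoot is at most $\xi_\tau$, so
$$|W|\le|z(t+\tau)-z(t)|+\xi_\tau^+/\sqrt{t+\tau}.$$
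As $z(s)\to\alpha$ and $|z'(s)|\le K/s$, the square of the first term is at most $o(1)(1-\theta)$, with a deterministic $o(1)$. For the second term and any $a>0$,
$$\mathbb E\frac{\theta^{1/2}(\xi_\tau^+)^2}{t+\tau}\le\frac{a^2}t+\mathbb E[\xi_1^2;\xi_1>a]\sum_{n\ge1}\frac{\sqrt t\,P(\tau\ge n)}{(t+n)^{3/2}}\le\frac{a^2}t+\frac{K\,\mathbb E[\xi_1^2;\xi_1>a]}{\sqrt t}.$$
This proves (10). By the Cauchy–Schwarz inequality,
$$\mathbb E[\theta^{1/2}(1-\theta)|W|]=o(t^{-1/2}).\tag{11}$$

For large $s$ and $y\le b(s)$, Taylor's formula gives
$$|\mathbb Eu_q(s+1,y+\xi_1)-u_q(s,y)|\le Ks^{-1-q/2}\Big(s^{-1}+\mathbb E\big[\xi_1^2\min(1,|\xi_1|/\sqrt s)\big]\Big)=o(s^{-1-q/2}).$$
Summing along the path and using (a), we get, uniformly in $n\ge0$,
$$t^{q/2}\,\mathbb E[u_q(t+\tau,Y_\tau)-u_q(t+n,Y_n);\tau>n]=o(t^{-1/2}).\tag{12}$$

Take $n=0$ and expand $\chi H_q$ to first order around $z=z(t)$. By (10) and (11),
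$$H_q(z)\,\mathbb E[1-\theta^{q/2}]=H_{q+1}(z)L(t)+o(t^{-1/2}),\qquad L(t):=\mathbb E[\theta^{1/2}W].$$
The case $q=2$ shows $L(t)\asymp t^{-1/2}$, and (b) follows.

We have $\sqrt t\,Z=\theta^{1/2}(z+W)$. By (11), we may replace $\sqrt t\,Z$ by $\alpha\theta^{1/2}$ in Lemma 1(b). This gives
$$\sqrt t\,\beta(t)\to\frac{\alpha(r_3-r_1)}{r_2}=\frac\alpha2,\qquad t^{3/2}\gamma(t)\to\frac2{r_2}\Big(\alpha(r_5-r_3)-\frac\alpha2(r_4-r_2)\Big).$$
With (9), this proves (c).

For (d), take $n=N$ in (12) and note that
$$t^{q/2}u_q(t+\tau,Y_\tau)=\theta^{q/2}\big(1+O(|W|+|z-\alpha|)\big).$$
On $\{\tau>N\}$ we have $1-\theta\ge\varepsilon/2$, so by (11) and (a) the error contributes $o(t^{-1/2})$. The same holds for replacing $1+N/t$ by $1+\varepsilon$. $\square$

The last lemma evaluates the contribution to (6) of late stops, for a spread-out walk. Fix $\varepsilon\in(0,1)$ and put $N=\lfloor\varepsilon t\rfloor$ and $v=t+N$. For the walk $\tilde X_k=X_{N+k}-X_N$ define
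$$B_k=b(v+k)-\tilde X_k,\qquad A_k=\Big\{B_k<\min_{0\le j<k}B_j\Big\}.$$
We call $k$ a *record time* if $A_k$ occurs. Started at $(v,x)$ with $x\le b(v)$, this walk first exceeds the boundary at step $k$ exactly when
$$B_k<x\le\min_{0\le j<k}B_j .\tag{13}$$
With $D_n=\beta(t)-\beta(t+n)$, set
$$\Lambda(\psi)=\sum_{k\ge1}\kappa(v+k)\,D_{N+k}^2\,\mathbb E[\psi(B_k);A_k].$$

**Lemma 4.** *Let the walk be spread out and let $\varepsilon,\delta\in(0,1)$. For large $t$ there is a nonnegative $\psi\in C^1_c(\mathbb R)$ such that*

(a) *$P(Y_N\in dx,\tau_t>N)-\psi(x)\,dx$ is a nonnegative measure of mass at most $\delta/\sqrt t$;*

(b) *$t^{3/2}\Lambda(\psi)/\kappa(t)=\rho\alpha/4+O(\varepsilon^{3/2}+\delta)+o(1)$ as $t\to\infty$, where the $O$-constant does not depend on $\varepsilon$ or $\delta$.*

*Proof.* (a) We choose a small $a>0$ and then a small $\zeta\in(0,\varepsilon/8)$. Put $M=\lfloor\zeta t\rfloor$ and $N'=N-2M$. Let $\Pi$ be the restriction of $P(Y_{N'}\in\cdot\,,\tau_t>N')$ to the interval
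$$\big[-\sqrt t/a,\ b(t+N')-3a\sqrt t\,\big].$$
By Wald's identity, the mass lost on the left is at most
$$a^2t^{-1}\mathbb EX^2_{\tau_t\wedge N'}=a^2t^{-1}\mathbb E[\tau_t\wedge N']\le Ka^2/\sqrt t.$$
By (F1), the mass lost on the right is at most
$$P(\tau_t>\lfloor N'/2\rfloor)\,K(1+3a\sqrt t)/\sqrt{N'}\le K_\varepsilon(a+o(1))/\sqrt t.$$

Let $\phi_M$ be the $N(0,M)$ density. Let $f$ be the minimum of $\phi_M$ and the density of the absolutely continuous part of
$$P\Big(X_M\in\cdot\,,\ \max_{k\le M}|X_k|\le a\sqrt t\Big).$$
By (F3) and Kolmogorov's inequality, $\|\phi_M-f\|_1\le\zeta/a^2+o(1)$. Also,
$$f*f\ge\phi_{2M}-2\|\phi_M\|_\infty\|\phi_M-f\|_1 .$$
Fix $p\in C_c^1$ with $0\le p<\phi_2$ and $\int p\ge1-a$. If $\zeta$ is small and $t$ is large, then $f*f\ge p_M:=M^{-1/2}p(\cdot/\sqrt M)$.

The paths counted by $\Pi*f*f$ stay below the boundary up to time $N$. Hence $\psi=\Pi*p_M$ satisfies $\psi(x)\,dx\le P(Y_N\in dx,\tau_t>N)$. The difference has mass at most $K_\varepsilon(a+o(1))/\sqrt t$, so (a) holds for small $a$.

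By construction, the functions $\tilde\psi(x)=t\,\psi(x\sqrt t)$ are bounded in $C^1$ as $t\to\infty$. They are supported in a fixed compact subset of $(-\infty,\alpha\sqrt{1+\varepsilon})$.

(b) For $q=2,3,4$ put
$$U_q(x)=\mathbb E(v+\sigma_{v,x})^{-q/2},\qquad J_q(s)=s^{-q/2}-\mathbb E(s+\tau_s)^{-q/2}.$$
After a record time $k$, the waiting time to the next record is independent of the past and distributed as $\tau_{v+k}$. By (13), the first passage from $(v,x)$ occurs at the first record time with $B_k<x$. Telescoping over this and all later record times gives
$$U_q(x)=\sum_{k\ge1}J_q(v+k)\,P(A_k,\ B_k<x),\qquad x\le b(v).$$

For $x<\alpha\sqrt{1+\varepsilon}$, let $T$ be the time at which Brownian motion started at $(1+\varepsilon,x)$ hits the curve $\alpha\sqrt s$. It crosses the curve immediately, so Donsker's theorem gives $t^{q/2}U_q(x\sqrt t)\to\mathbb ET^{-q/2}$. By optional stopping, the limit is $u_q(1+\varepsilon,x)$. Bounded convergence and integration by parts now yield
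$$\sum_{k\ge1}J_q(v+k)\,\mathbb E[\psi(B_k);A_k]=-\int\psi'U_q=t^{-1-q/2}\Big(r_q\int\tilde\psi\,u_{q+1}(1+\varepsilon,\cdot)+o(1)\Big).$$

By Lemma 3(b) and (c), uniformly in $s\ge t$,
$$\kappa(s)\big(\beta(t)-\beta(s)\big)^2=\frac{\alpha^2r_2}4\Big(\frac{J_2(s)}{r_2\,t}-\frac{2J_3(s)}{r_3\sqrt t}+\frac{J_4(s)}{r_4}\Big)+o(1)\frac{J_2(s)}t .$$
With the bounded function $\Theta=(u_3-2u_4+u_5)(1+\varepsilon,\cdot)$, it follows that
$$\Lambda(\psi)=\frac{\alpha^2r_2}{4t^3}\Big(\int\tilde\psi\,\Theta+o(1)\Big).$$
By part (a) and Lemma 3(d),
$$\int\tilde\psi\,\Theta=\sqrt t\;\mathbb E\big[\theta^{3/2}(1-\theta^{1/2})^2;\tau_t>N\big]+O(\delta)+o(1).$$
Dropping the condition $\tau_t>N$ changes the right side by at most $t^{-3/2}\mathbb E(\tau_t\wedge N)^2\le K\varepsilon^{3/2}$. By Lemma 3(b) and (9),
$$\mathbb E\big[\theta^{3/2}(1-\theta^{1/2})^2\big]=(2r_4-r_3-r_5+o(1))L(t)=(\rho/\alpha+o(1))L(t).$$
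Dividing by $\kappa(t)\sim r_2L(t)/t$ completes the proof. $\square$

Let $\mu_0=-\frac\alpha4t^{-3/2}dt$ be the second derivative of the Brownian boundary, and let $\mu^+$ be the positive part of $\mu$. Asymptotic statements about $b''$ and $\eta$ refer to $t\to\infty$ outside a null set.

**Theorem 1.** *Let the steps have mean $0$ and variance $1$. Then $b'_\pm(t)\sim\alpha/(2\sqrt t)$, and the following hold.*

1. *If the walk is not spread out, then $b''(t)<0$ for almost every $t>0$, the measure $\mu^+$ is the singular part of $\mu$, and*
$$b''(t)\sim-(1+\rho)\frac{\alpha}{4}\,t^{-3/2},\qquad \mu^+\big((t,\infty)\big)\sim\rho\,\frac\alpha{2\sqrt t}.$$
2. *If $\xi_1$ takes finitely many values or has a lattice distribution, then $\mu^+$ is purely atomic. Thus*
$$\sum_{s>t}\big(b'_+(s)-b'_-(s)\big)\sim\rho\,\frac\alpha{2\sqrt t}.$$
3. *If the walk is spread out, then $|\mu-\mu_0|\big((t,\infty)\big)=o(t^{-1/2})$. In particular $\mu^+\big((t,\infty)\big)=o(t^{-1/2})$.*

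*Proof.* The derivatives $b'_\pm$ are the one-sided limits of $\beta$, so their asymptotics follow from Lemma 3(c). For every step distribution we therefore have
$$\nu\big((t,\infty)\big)=-b'_+(t)+\int_t^\infty\gamma(s)\,ds\sim\rho\,\frac{\alpha}{2\sqrt t}.\tag{14}$$
So the asymptotic mass of $\nu$ is the same for all walks, and the three parts concern how it is distributed.

In the first two parts we fix a compact interval $J\subset(0,\infty)$ and let constants depend on it. By Lemma 1(c), the $d_n$ are uniformly Lipschitz on a neighbourhood of $J$. They are strictly decreasing there for all $n$ larger than some $n_0$.

**1.** We show that $\eta=0$ almost everywhere. First, for fixed $n$,
$$R_n(t,h)=o(h^2)\quad\text{for almost every }t.\tag{15}$$
The law of $X_n$ is singular, so $P(|X_n-y|\le r)=o(r)$ for all $y$ outside a null set $E$. By the area formula, $\{t:d_n(t)\in E,\ d_n'(t)\ne0\}$ is null. Hence (7) gives (15) at almost every $t$ with $d_n'(t)\ne0$. At almost every $t$ with $d_n'(t)=0$ we also have $d_n''(t)=0$. Then $|I_n|=o(h^2)$, and (7) again gives (15).

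For $n>n_0$ and fixed $y$, the set $\{t\in J:y\in I_n(t,h)\}$ has length at most $|h|$. It is empty unless $y$ lies in an interval of bounded length. By (7) and (F1),
$$\int_Jh^{-2}R_n(t,h)\,dt\le Kn^{-3/2}.$$
By (15), any finite number of terms can be omitted in (6). Fatou's lemma gives
$$\int_J\kappa\eta\le K\sum_{n>n_1}n^{-3/2}\qquad\text{for every }n_1\ge n_0.$$
So $\eta=0$ almost everywhere, and $\nu$ is singular.

By Lemma 1(d), $\mu=\nu-\gamma\,dt$ is then both the Lebesgue and the Jordan decomposition of $\mu$. The claims follow from Lemma 3(c) and (14).

**2.** Each $X_n$ takes only finitely many values in any bounded interval. We can therefore partition $J$ into finitely many Borel sets, on each of which the events $\{X_n>d_n(t)\}$, $n\le n_0$, do not depend on $t$.

Let $t<t'$ lie in the same set. Then $\tau_{t'}\le\tau_t$, and $\tau_{t'}=n<\tau_t$ is possible only if $n>n_0$ and $d_n(t')<X_n\le d_n(t)$. We use the formula
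$$\beta(t)=\frac1{\kappa_\tau(t)}\Big(\frac{b(t)}{t^2}-\mathbb E\frac{b(t)+X_\tau}{(t+\tau)^2}\Big),\qquad\tau=\tau_t .$$
For fixed $\tau$, the right side is Lipschitz in $t\in J$, uniformly in $\tau$. On $\{\tau_{t'}=n<\tau_t\}$, and for either stopping time, both $1/(t+\tau)$ and $|b(t)+X_\tau|/(t+\tau)^2$ are at most
$$\frac Kn\Big(1+\sup_{k\ge1}\frac{|X_{n+k}-X_n|}k\Big).$$
This supremum is integrable and independent of the first $n$ steps. Hence
$$\nu\big((t,t')\big)\le\beta(t')-\beta(t)+\int_t^{t'}\gamma\le K(t'-t)+K\sum_{n>n_0}\frac1nP\big(d_n(t')<X_n\le d_n(t)\big).$$
The right side is at most $\pi([t,t'])$, where $\pi$ is a multiple of Lebesgue measure plus a purely atomic measure on $J$. By (F1), $\pi$ is finite.

The singular continuous part $\nu_c$ of $\nu$ is singular to $\pi$. By the differentiation theorem for measures on the line, for $\nu_c$-almost every $t$ we have $\pi(I)=o(\nu_c(I))$ as closed intervals $I\ni t$ shrink to $t$. By the last display, such a point is isolated in its set of the partition. There are only countably many isolated points, so $\nu_c=0$. Together with part 1, this proves the claim.

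**3.** Take $\psi$ from Lemma 4, and let $t$ be a large point of differentiability of $b$ at which (6) holds. By Lemma 3(c), $D_n>0$ for all $n>N$.

Fix $n=N+k$ and let $h\uparrow0$. If $Y_N=x$, then $Y_n=b(t+n)+x-B_k$. Using the rule $\tau_{t+n}$ in (2), we obtain
$$\Delta^+\big(t+h+n,\,b(t+h)+X_n\big)\ge\big(\kappa(t+n)+o(1)\big)\big(D_n|h|-(x-B_k)+o(h)\big)^+,$$
with deterministic error terms. Integrate this against $\psi(x)\,dx$ over the interval (13). By Lemma 4(a) and Fatou's lemma,
$$\liminf_{h\uparrow0}\frac2{h^2}R_n(t,h)\ge\kappa(t+n)\,D_n^2\,\mathbb E[\psi(B_k);A_k].\tag{16}$$
Summing over $k$ gives $\kappa(t)\eta(t)\ge\Lambda(\psi)$. Since $\varepsilon$ and $\delta$ are arbitrary, Lemma 4(b) yields
$$\eta(t)\ge\big(\rho\alpha/4-o(1)\big)t^{-3/2}.\tag{17}$$

Now $\mu\ge(\eta-\gamma)\,dt$. By (17) and Lemma 3(c), the negative part of $\mu-\mu_0$ has mass $o(t^{-1/2})$ on $(t,\infty)$. The signed mass there is $\alpha/(2\sqrt t)-b'_+(t)=o(t^{-1/2})$. So the positive part also has mass $o(t^{-1/2})$. $\square$

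**Remark 1.** In the situation of part 1, $|\mu-\mu_0|((t,\infty))\sim\rho\alpha/\sqrt t$. Hence the conclusion of part 3 holds if and only if the walk is spread out. This is also the condition in Prokhorov's central limit theorem for total variation [Pro52].

With a bounded density, the lower bound (17) can be matched from above.

**Theorem 2.** *Let the steps have mean $0$, variance $1$ and a bounded density. Then $b'$ exists and is locally Lipschitz on $(0,\infty)$, and*
$$b''(t)\sim-\frac\alpha4\,t^{-3/2}.$$
*In particular, for some $t_0$, the function $b$ is strictly concave on $[t_0,\infty)$ and $C\cap\{t\ge t_0\}$ is convex.*

*Proof.* We prove regularity, then a bound of the right order, and finally the exact constant.

**1.** By (7) and (F3), locally uniformly in $t$,
$$R_n(t,h)\le Kh^2n^{-3/2}.\tag{18}$$
With (8), this gives $|b(t+h)-b(t)-\beta(t)h|\le Kh^2$. So $b'=\beta$ is locally Lipschitz.

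**2.** Let $I\subset[b(s+k)-1,b(s+k)+1]$ be an interval. For every starting point $(s,x)$,
$$P(\sigma_{s,x}\ge k,\ x+X_k\in I)\le K|I|/k.\tag{19}$$
This follows from a standard splitting and time reversal, as used e.g. in [DW15]. Since $b$ increases, the event forces $X_k-X_j\ge-1$ for $\lceil k/2\rceil\le j<k$. This condition involves only the last $\lfloor k/2\rfloor$ steps. Its probability is at most $K/\sqrt k$, by (F2) for $-X$ after prefixing a fixed number of positive steps. Given these last steps, $X_k$ has density at most $K/\sqrt k$. This proves (19).

Apply (19) at time $\lfloor n/2\rfloor$ and use Lemma 3(a). For large $t$ and small $h$,
$$P(\tau_t\ge n,\ X_n\in I_n)\le K|I_n|\,n^{-1}\min(n,t)^{-1/2}.$$
Since $|I_n|=|D_nh|+o(h)$, Lemma 1(e) gives
$$\limsup_{h\to0}\frac{R_n(t,h)}{h^2}\le\frac{K\,\kappa(t+n)D_n^2}{n\min(n,t)^{1/2}}.\tag{20}$$
By (18), we may take the upper limit in (6) term by term. Using $\kappa(s)\asymp s^{-3/2}$ and $|D_n|\le K/\sqrt t$, we get
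$$\eta(t)\le Kt^{-3/2}+K\sum_{n\le t}n^{-3/2}D_n^2 .$$
In particular $S(t)=\operatorname{ess\,sup}_{s\ge t}|b''(s)|$ is finite. For every starting time $s\ge t$ we have $|D_n|\le\min(nS(t),K/\sqrt t)$. Inserting this bound gives
$$S(t)\le Kt^{-3/2}+KS(t)^{1/2}t^{-3/4}.$$
Hence $S(t)\le Kt^{-3/2}$, and $|D_n|\le Knt^{-3/2}$.

**3.** Let $\varepsilon<1/2$ and take $\psi$ from Lemma 4. By (20), the terms $n\le2N$ contribute at most $K\varepsilon^{3/2}t^{-3}$ to (6).

For $n>2N$, split $P(Y_N\in dx,\tau_t>N)$ into $\psi(x)\,dx$ and the remainder. By (19) and Lemma 1(e), the remainder contributes at most
$$\frac{K\delta}{\sqrt t}\sum_{n>2N}\frac{\kappa(t+n)D_n^2}{n-N}\le K\delta\log(2/\varepsilon)\,t^{-3}.$$
For $n=N+k$ and $h\uparrow0$ we have $I_n=(d_n(t),d_n(t+h)]$, because $D_n>0$. By (13) and Lemma 1(e), the $\psi$-part of $R_n$ is at most
$$\big(\kappa(t+n)+o(1)\big)\,\mathbb E\Big[\int_0^{|I_n|}\psi(B_k+y)\,(|I_n|-y)\,dy\,;A_k\Big].$$
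Multiplied by $2/h^2$, this tends to the $k$th term of $\Lambda(\psi)$. Altogether,
$$\kappa(t)\eta(t)\le\Lambda(\psi)+K\big(\varepsilon^{3/2}+\delta\log(2/\varepsilon)\big)t^{-3}.$$
Apply Lemma 4(b) and let $t\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. With (17), this gives $\eta(t)\sim\frac{\rho\alpha}4t^{-3/2}$. Hence $b''=\eta-\gamma\sim-\frac\alpha4t^{-3/2}$. Since $b'$ is locally Lipschitz, it is strictly decreasing for large $t$. $\square$

## 3 Examples

**Example 1 (coin tossing).** Let $P(\xi_1=\pm1)=\frac12$. Differentiating the expansions of [Elt25, Vec26] term by term would suggest $t^{3/2}b''(t)\to-0.20998\ldots$. Theorem 1 gives instead
$$t^{3/2}\,b''(t)\to-0.2167\ldots,\qquad \sqrt t\,\sum_{s>t}\big(b'_+(s)-b'_-(s)\big)\to0.01349\ldots$$
For every $\lambda>1$ and all large $t$, the interval $(t,\lambda t)$ therefore contains a convex corner of $b$. So $C\cap\{t\ge t_0\}$ is not convex for any $t_0$. The same statements, with the same constants, hold for the three-point walk computed in [CF20].

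**Example 2 (no corners, but not convex).** Let $\xi_1$ have the standardised Cantor distribution. Each $X_n$ is a convergent series of independent discrete variables, so its law is of pure type by the Jessen–Wintner theorem. Its characteristic function does not vanish at infinity, so the law is singular.

By Lemma 1(e) and Theorem 1, $b$ is continuously differentiable and $b''<0$ almost everywhere, yet $b$ is concave on no half-line. The proportion $\rho$ is now carried by a singular continuous measure.

**Example 3 (spread-out steps).** For standardised normal, uniform or exponential steps, Theorem 2 shows that $b$ is eventually strictly concave. If each coin toss is replaced by a standard normal variable with probability $p>0$, the walk is spread out. The limiting proportion of upward curvature is then $0$ for every $p>0$, while it is $\rho$ for $p=0$.

The last example shows that boundedness of the density cannot be dropped from Theorem 2.

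**Example 4 (unbounded density).** Let $\xi_1$ have a density $f$ that is essentially unbounded on every subinterval of $(0,1)$. The function $d_1$ is positive, $C^1$, and tends to $0$. So every half-line contains a compact interval on which $0<d_1<1$ and $d_1'<0$. Applied to $R_1$ at Lebesgue points of $f$, the argument for (16) gives
$$\kappa(t)\eta(t)\ge\kappa(t+1)\,d_1'(t)^2f(d_1(t))$$
almost everywhere on this interval. Hence $b''$ is essentially unbounded from above there, and $b$ is concave on no half-line.

## 4 Conclusion

For centred steps of variance one, the curvature of $b$ has two sources. Keeping the stopping rule fixed bends the boundary downwards, asymptotically by $1+\rho$ times the Brownian curvature. Changes of the optimal rule bend it upwards, on average by $\rho$ times the Brownian curvature.

For spread-out walks, the second effect is asymptotically absolutely continuous and cancels the excess in the first. For all other walks it is concentrated on a null set, so both effects remain visible at arbitrarily large times.

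We have proved concavity only for large $t$. It remains open whether $b$ is concave on all of $(0,\infty)$ for normal steps. This would be a discrete time counterpart of the convexity theorem for the American put in [CCJZ08].
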